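# Change Detection and Estimation in the Plane: The Sample Cost of Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two collections of sensor locations are compared under the $\mathcal A$-distance, where $\mathcal A$ consists of the unions of $k$ axis-aligned rectangles. By the Vapnik-Chervonenkis theory, exhaustive search detects and locates a change of constant size from $O(k\log k)$ sample points. We show that, if sparse noisy parities are pseudorandom, every polynomial-time detector or estimator needs $k^{1+\Omega(1)}$ points, even if it may use regions of any shape. We also give a polynomial-time estimator that uses $O(k^{3/2})$ points, and prove that the exponent $3/2$ is optimal under a sparse form of the learning with errors assumption. The lower bounds rest on a reduction that lifts a sparse linear system to one that can be drawn in the plane.**

***Index Terms*— Nonparametric change detection, $\mathcal A$-distance, statistical-computational gap, agnostic learning.**

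## I. Introduction

A fusion center receives the locations of the alarmed sensors in a planar field on two occasions. It must decide whether their distribution has changed, and name a region where the change is nearly largest. He, Ben-David and Tong [1] measure change by the largest difference in probability over a collection $\mathcal A$ of regions. The Vapnik-Chervonenkis (VC) theory then bounds the sample size, and their program is to keep that bound while making the computation cheap. They carry it out for one disk, one rectangle or one stripe.

Many events do not fit in one rectangle. With unions of $k$ rectangles the VC bound grows only to $O(k\log k)$, but exhaustive search takes time exponential in $k$. Hardness of that search would settle little, because a detector need not search $\mathcal A$ at all and an estimator may report a region outside $\mathcal A$. The question is whether *any* polynomial-time method attains the VC sample size.

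### A. Summary of Results

The answer is negative, subject to a cryptographic assumption. If sparse learning parity with noise (LPN) is hard, then polynomial-time estimation and detection both require polynomially more data than exhaustive search. To our knowledge this is the first such gap for a natural collection of planar regions.

For estimation we also determine the size of the gap. A semidefinite program succeeds with $O(k^{3/2})$ points, improving on the $O(k^2)$ obtained from a grid. Under a sparse variant of learning with errors (LWE), no smaller exponent is possible. Under the same assumption, the best exponent for detection lies between $13/12$ and $4/3$.

The obstacle to a planar lower bound is that a hard sparse equation involves at least three variables, while a location has only two coordinates. We split the index of a variable into two additive shares and store one in each coordinate, so that a rectangle can read both. This replaces the linear system by a much larger covering system. The main step is to show that the covering system inherits the pseudorandomness of the original.

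### B. Related Work and Organization

For a bounded number of shapes the search is polynomial, and the issue is its exponent [1]–[3]. For $k$ *disjoint* rectangles, efficient algorithms learn histograms from a nearly linear sample [4] and test closeness from about $k^{6/7}$ points [5]. Overlapping rectangles are efficiently learnable from a nearly linear sample when they separate the two collections perfectly [6]. Our setting, a two-sample form of improper agnostic learning, has neither restriction.

Computational lower bounds on sample size originate in [7]. The closest to ours are [8] and [9], which use random constraints on three variables to treat sparse halfspaces and tensors. That approach gives each index its own coordinate, so it applies to boxes in three dimensions but not to the plane.

Several of our tools are borrowed. The partition in Section IV adapts the trellis of Overmars and Yap [10], and the relaxation is the max-norm relaxation of [11]. Splitting a two-fold covering into signed copies of its base is familiar from graph lifts [12]. Hiding collisions behind heavy points is standard in closeness testing [13], [14].

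Section II gives the model and the assumptions, and Section III states the theorems. Section IV presents the algorithms. Section V constructs the hard instances, and Section VI extends them to other shapes. The reductions are completed in the Appendix.

## II. The Problem Statement

### A. The Model

Let $P_1,P_2$ be unknown probability measures on $\mathbb R^2$, and put $\Delta=P_1-P_2$. We observe $n$ i.i.d. points from each, the two collections being independent. Let $\mathcal A_k$, $k\ge2$, consist of the unions of at most $k$ closed axis-aligned rectangles, which may overlap. The $\mathcal A$-distance of [1] is
$$d_k(P_1,P_2)=\sup_{A\in\mathcal A_k}|\Delta(A)|.$$
We write $\Delta(f)$ for $\int f\,d\Delta$.

### B. Detection and Estimation

**Detector.** An *$\epsilon$-detector* declares a change with probability at most $1/3$ whenever $P_1=P_2$, and at least $2/3$ whenever $d_k(P_1,P_2)\ge\epsilon$.

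**Estimator.** An *$\epsilon$-estimator* outputs a set $\hat A$, not necessarily in $\mathcal A_k$, such that with probability at least $2/3$,
$$|\Delta(\hat A)|\ge d_k(P_1,P_2)-\epsilon .$$

Either is *efficient* if it runs in time polynomial in $k$ and $n$. For an estimator, membership in $\hat A$ must also be decidable in polynomial time. Our algorithms only compare coordinates, and our hard instances have coordinates of $O(\log k)$ bits.

Unions of $k$ products of intervals have VC-dimension $O(k\log k)$ [6]. Hence $O(k\log k/\epsilon^2)$ points estimate all their probabilities within $\epsilon$, with any fixed confidence [15]. Without the efficiency requirement, this many points suffice for both tasks.

### C. Hardness Assumptions

If $\mathrm P=\mathrm{NP}$, the search over $\mathcal A_k$ can be done efficiently, so lower bounds need an assumption. Two sequences of random objects, indexed by $N$, are *indistinguishable* if every family of polynomial-size circuits tells them apart with advantage $N^{-\omega(1)}$. Throughout, $N=2^a$ and variables are indexed by $\{0,1\}^a$.

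**Assumption LPN$(\mu,\beta)$.** Here $1<\mu<3/2$ and $0<\beta<1/2$. There is a random set $E$ of $\lceil N^\mu\rceil$ index triples such that $(E,B)$ is indistinguishable from $(E,\text{uniform})$, where
$$B(s)=\xi_0(s_0)+\xi_1(s_1)+\xi_2(s_2)+e(s)\in\mathbb F_2,\qquad s\in E. \tag{1}$$
The values $\xi_j(\cdot)$ are independent uniform bits, and the $e(s)$ are independent Bernoulli$(N^{-\beta})$.

This is decisional sparse LPN [16]–[18]. The parameters $(\mu,\beta)=(1.4,0.2)$ are those used for public-key encryption in [17]. The usual version, with a single secret $\xi$, reduces to (1) by adding a known random function in each position.

**Assumption LWE$(r)$.** Here $r\ge5$. There are a random set $E$ of $\lceil N^{r/2-1}\rceil$ index $r$-tuples, an odd modulus $3\le q\le N^{O(1)}$, and an efficiently samplable integer noise bounded in absolute value by $qN^{1-r}$, such that $(E,\tau,B)$ is indistinguishable from $(E,\tau,\text{uniform})$, where
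$$B(s)=\sum_{j=0}^{r-1}\tau_j(s)\,\xi_j(s_j)+e(s)\in\mathbb Z_q,\qquad s\in E. \tag{2}$$
The signs $\tau_j(s)=\pm1$ and the values $\xi_j(\cdot)\in\mathbb Z_q$ are uniform. They and the noise terms $e(s)$ are all independent.

This is a variant of sparse LWE [19] with coefficients $\pm1$. It is less standard than the first assumption, and we use it only to obtain sharper exponents.

The intended $E$ in both cases is uniform, conditioned on the following event: every nonempty set of at most $\ell$ tuples has a (position, index) pair that occurs exactly once. The event fails with probability at most
$$\sum_{m=2}^{\ell}\bigl(|E|\,2^r(\ell/N)^{r/2}\bigr)^m,$$
where $r=3$ for (1). This is $o(1)$ when $\ell$ is a small power of $N$. On the event, any $\ell$ entries of $B$ are exactly independent and uniform, which is the usual evidence for such assumptions.

## III. Performance Guarantees and Their Limits

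*Theorem 3.1 (Efficient algorithms):* For $0<\epsilon<1$ there are an efficient $\epsilon$-estimator with $n=O(k^{3/2}/\epsilon^{7/2})$ and an efficient $\epsilon$-detector with $n=O(k^{4/3}/\epsilon^3)$.

*Proof:* See Section IV.

*Theorem 3.2 (The VC sample size is not attainable):* Assume LPN$(\mu,\beta)$ with $\mu+\beta>3/2$, and let
$$0<\gamma<\frac{\mu+\beta-3/2}{\beta+3/2}.$$
For $\epsilon=4^{-6}$, no efficient $\epsilon$-estimator has $n=O(k^{1+\gamma})$, and no efficient $\epsilon$-detector has $n=O(k^{1+\gamma/6})$.

*Theorem 3.3 (The exponent $3/2$ is optimal):* Assume LWE$(r)$ for infinitely many $r$. For every $\delta>0$ there is an $\epsilon>0$ such that no efficient $\epsilon$-estimator has $n=O(k^{3/2-\delta})$, and no efficient $\epsilon$-detector has $n=O(k^{13/12-\delta})$.

*Proofs:* See Section V and the Appendix.

We note three consequences. First, the parameters of [17] allow every $\gamma<1/17$ in Theorem 3.2. The bound on $\gamma$ tends to $1/4$ as $(\mu,\beta)\to(3/2,1/2)$.

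Second, the lower bounds cover every polynomial-time procedure. In particular they cover searches over incomplete sub-collections in the style of [1], kernel tests and trained classifiers.

Third, under the assumption of Theorem 3.3, and for small fixed $\epsilon$, efficient detection needs polynomially less data than efficient estimation.

## IV. Algorithms

We prove Theorem 3.1 with a constant multiple of $\epsilon$ in place of $\epsilon$; rescaling gives the stated form. Each stage uses fresh points, with constants chosen so that it fails with probability at most $0.01$.

### A. A Partition of the Field

Draw $O(k\log k/\epsilon^2)$ points from each distribution, and let $\nu$ be their pooled empirical probability measure. We may assume that $\nu$ is within $\epsilon$ of $(P_1+P_2)/2$ on every union of at most $8k$ products of intervals. Put $\theta=\epsilon/k$ and $m=\lceil\theta^{-1/2}\rceil$.

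A finitely supported measure of mass $w$ on the line has a *$\theta$-partition*: at most $2w/\theta+1$ intervals, each a single point or of mass at most $\theta$. To obtain it, sweep from the left, and whenever the mass since the last cut exceeds $\theta$, make the current point a singleton.

The $\theta$-partitions of the two marginals of $\nu$ divide the plane into at most $3m^2$ *columns* and at most $3m^2$ *rows*. Group consecutive columns, $m$ at a time, into at most $3m$ *slabs*. Group the rows into *bands* in the same way.

Cut each slab by a $\theta$-partition of the $y$-marginal of $\nu$ restricted to that slab, and also at the band boundaries. This gives at most
$$2/\theta+3m(1+3m)\le14m^2$$
*boxes*. Each box meets at most $m$ columns and $m$ rows. Each has $\nu$-mass at most $\theta$, or has a single $y$-value.

For a point $z$, let $\operatorname{col}(z)$ be the pair (box, column) containing it, and let $\operatorname{row}(z)$ be the pair (box, row). Together these maps take $V\le28m^3$ values.

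*Proposition 4.1:* For every $A\in\mathcal A_k$ there are a set $Z$ with $(P_1+P_2)(Z)\le18\epsilon$ and $\{0,1\}$-valued functions $g,h$ such that
$$1-\mathbf 1_A(z)=g(\operatorname{col}(z))\,h(\operatorname{row}(z))\qquad\text{for }z\notin Z. \tag{3}$$
Outside $Z$, membership in $A$ is also determined by the column and the row alone.

*Proof:* Let the rectangles of $A$ be $I_i\times J_i$. Let $Z$ be the union of:

- the non-singleton columns containing an endpoint of some $I_i$;
- the non-singleton rows containing an endpoint of some $J_i$;
- the boxes with more than one $y$-value that contain a corner of some rectangle.

These are at most $8k$ sets, each of $\nu$-mass at most $\theta$. Hence $(P_1+P_2)(Z)\le2(8\epsilon+\epsilon)$. Outside $Z$, the column determines membership in each $I_i$, and the row determines membership in each $J_i$.

Consider a box $I\times J$ not listed above. For each $i$, either $I\cap I_i\in\{\emptyset,I\}$ or $J\cap J_i\in\{\emptyset,J\}$, since otherwise the box would have several $y$-values and contain a corner. So each rectangle that meets the box meets it in a full horizontal or vertical strip. Let $g$ indicate avoidance of the vertical strips, and $h$ avoidance of the horizontal ones. ■

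### B. Estimation by Semidefinite Programming

Let $\mathcal F$ consist of the functions
$$F(z)=\langle g(\operatorname{col}(z)),h(\operatorname{row}(z))\rangle,$$
where $g,h$ take values in the unit ball of $\mathbb R^V$ and all these inner products are nonnegative. The estimator has two steps.

(i) Form the empirical version $\hat\Delta$ of $\Delta$ from $O(V/\epsilon^2)$ points of each collection. Find $\hat F\in\mathcal F$ maximizing $|\hat\Delta(F)|$ within $\epsilon$. This takes two semidefinite programs of order $V$, one for each sign.

(ii) Using $O(1/\epsilon^2)$ further points, output the level set $\{\hat F>t\}$ with the largest empirical change.

Grothendieck's inequality states that the maximum of a real bilinear form over vectors of norm at most one is at most twice its maximum over signs [20]. Therefore
$$\sup_{F\in\mathcal F}|(\hat\Delta-\Delta)(F)|\le2\max_{g,h\in\{\pm1\}}\bigl|(\hat\Delta-\Delta)\bigl(g(\operatorname{col})h(\operatorname{row})\bigr)\bigr|.$$
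By Hoeffding's inequality and a union bound over $2^V$ sign assignments, the right side is at most $\epsilon$ with the required probability.

The right side of (3) belongs to $\mathcal F$, and $\Delta(1)=0$. Hence $|\Delta(\hat F)|\ge d_k-21\epsilon$. Since
$$\Delta(\hat F)=\int_0^1\Delta(\{\hat F>t\})\,dt,$$
some level set does at least as well. The level sets form a chain, of VC-dimension at most one, so step (ii) loses at most $2\epsilon$ more. The total sample size is $O(k^{3/2}/\epsilon^{7/2})$.

### C. Detection on a Grid

Replace each point by its column and row, leaving $G=O(k^2/\epsilon^2)$ possible values. If $P_1=P_2$, the induced distributions are equal. If $d_k\ge20\epsilon$, Proposition 4.1 shows that their total variation distance is at least $\epsilon$.

The polynomial-time tester of [13] separates these cases with $O(G^{2/3}/\epsilon^{4/3}+G^{1/2}/\epsilon^2)$ points, which is $O(k^{4/3}/\epsilon^3)$. This completes the proof of Theorem 3.1. ■

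## V. Hard Instances

### A. Planar Generators

We identify a pair $(x,y)$ of bit strings of given lengths with the location
$$\Bigl(\sum_t x_t4^{-t},\ \sum_t y_t4^{-t}\Bigr). \tag{4}$$
The *window* $(i,j)$ reads the first $i$ bits of $x$ and the first $j$ bits of $y$. Its *cells* are the sets of locations on which this reading is constant. Each cell is cut out by a closed axis-aligned rectangle.

*Proposition 5.1:* Let $P_1,P_2$ be supported on a set $\Omega$ of such locations. Take $r$ windows with at most $k$ cells meeting $\Omega$ in total. Let $f_1,\dots,f_r$ be complex functions of modulus at most one, with $f_l$ constant on the cells of the $l$th window. Then
$$d_k(P_1,P_2)\ge4^{-r}|\Delta(f_1\cdots f_r)|.$$

*Proof:* Write each $f_l$ as $g_1-g_2+\mathrm i g_3-\mathrm i g_4$, using the positive and negative parts of its real and imaginary parts. Write each part as $\int_0^1\mathbf 1\{g>t\}\,dt$ and expand the product. This gives sets $C_l$, each a union of cells of window $l$, with
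$$|\Delta(C_1\cap\dots\cap C_r)|\ge4^{-r}|\Delta(f_1\cdots f_r)|.$$
The complement of this intersection in $\Omega$ is a union of at most $k$ cells, and $\Delta(\Omega)=0$. ■

**Planar generator.** A *planar generator with $r$ windows and stretch $\gamma>0$* is given for infinitely many $K=2^L$. It consists of a random set $\Omega\subseteq\{0,1\}^L\times\{0,1\}^L$, of fixed size $M\ge K^{1+\gamma}$, and a random labeling $\sigma:\Omega\to\{\pm1\}$, with the following properties.

(G1) Given $\Omega$, the labeling $\sigma$ can be sampled in polynomial time, up to negligible error.

(G2) The pair $(\Omega,\sigma)$ is indistinguishable from $\Omega$ with independent uniform labels.

(G3) There are windows $(i_l,j_l)$ with $i_l+j_l\le L$, and random functions $f_l$ of modulus one, constant on their cells, such that for every value of $\Omega$,
$$\mathbb E\Bigl[\operatorname{Re}\frac1M\sum_{\omega\in\Omega}\sigma(\omega)\prod_{l=1}^rf_l(\omega)\Bigm|\Omega\Bigr]\ge\frac13. \tag{5}$$

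Thus $K^{1+\gamma}$ labels look random although they correlate with a pattern made of $rK$ rectangles.

*Proposition 5.2:* Suppose such a generator exists. Let $\epsilon=4^{-r-3}$ and $0<\gamma'<\gamma$. Then no efficient $\epsilon$-estimator has $n=O(k^{1+\gamma'})$, and no efficient $\epsilon$-detector has $n=O(k^{1+\gamma'/6})$.

*Proof:* See Appendix.

Theorems 3.2 and 3.3 follow from Proposition 5.2 and the next two propositions.

### B. A Generator from Sparse LPN

*Proposition 5.3:* Under LPN$(\mu,\beta)$ there is a planar generator with three windows and any positive stretch $\gamma<(\mu+\beta-3/2)/(\beta+3/2)$.

*Proof:* Let $b$ be the largest integer with $b\le2\beta a-6$ and $b\equiv a\pmod2$. For large $a$ we have $0<b<a$. Split the middle index as $s_1=(s',s'',w)$, where $w$ has $b$ bits and $s',s''$ have $(a-b)/2$ bits each.

*Locations.* For each $s\in E$ and each $u\in\mathbb F_2^b$ of Hamming weight at most $b/2$, include in $\Omega$ the location
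$$x=(s',\,u,\,s_0),\qquad y=(s'',\,u+w,\,s_2).$$
The location determines $(s,u)$. Both strings have length $L=(3a+b)/2$, and at least half of all $u$ are used. Hence
$$K=\Theta(N^{3/2+\beta}),\qquad M=\Theta(N^{\mu+2\beta}),$$
which gives the stated stretch.

The window $(L,0)$ determines $(s_0,u)$, and the window $(0,L)$ determines $(s_2,u+w)$. The window $(\frac{a+b}2,\frac{a+b}2)$ reads $s',s'',u,u+w$, so it determines $(s_1,u)$. It reads $a+b\le L$ bits.

*Labels.* For each $J\subseteq\{1,\dots,b\}$, take an independent copy $B_J$ of (1) on the same set $E$, with secrets $\xi_{J,j}$ and noise $e_J$. Write $u^J=\prod_{i\in J}u_i$, and define over $\mathbb F_2$
$$F_j(t,u)=\sum_J\xi_{J,j}(t)\,u^J,$$
$$Y(s,u)=F_0(s_0,u)+F_1(s_1,u)+F_2(s_2,u+w)+\sum_Je_J(s)\,u^J. \tag{6}$$
Put $\sigma=(-1)^Y$. Since $\Omega$ determines $E$, (G1) holds.

At most $2^{b/2}$ monomials are nonzero at $u$. The last sum in (6) is therefore nonzero with probability at most $2^{b/2}N^{-\beta}\le1/8$. The three window functions $(-1)^{F_j}$ give (5) with $3/4$ in place of $1/3$.

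*Pseudorandomness.* Expanding $(u+w)^{J'}=\sum_{J\subseteq J'}u^Jw^{J'\setminus J}$ turns (6) into
$$Y(s,u)=\sum_JC_J(s)\,u^J,\qquad C_J(s)=B_J(s)+\sum_{J'\supsetneq J}\xi_{J',2}(s_2)\,w^{J'\setminus J}.$$
List the sets $J$ in order of nondecreasing size, and replace the vectors $C_J$ by independent uniform vectors, one at a time.

When the turn of $J$ comes, the vectors of all its proper subsets have been replaced. The secrets and noise of copy $J$ then occur only in $B_J$. A circuit given a challenge $(E,B)$ can therefore use $B$ as $B_J$ and sample everything else. A genuine challenge produces the hybrid before the replacement, and a uniform challenge produces the hybrid after it.

There are $2^b\le N$ steps, each with negligible advantage. At the end, the $Y(s,\cdot)$ are independent uniformly random multilinear polynomials over $\mathbb F_2$, hence independent uniformly random functions. This proves (G2). ■

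### C. A Generator from Sparse LWE

To approach stretch $1/2$ we share all the middle indices of a longer equation. Many more noise terms then add up, which is why we need noise of small magnitude.

*Proposition 5.4:* Under LWE$(r)$ there is a planar generator with $r$ windows and any positive stretch $\gamma<(r-4)/(2r-2)$.

*Proof:* Let $h=r-2$ and $G=\mathbb F_2^{a+1}$. For $s\in E$, encode the pair $(s_j,\tau_j(s))$ as a symbol $g_j\in G$, for $0\le j\le h+1$.

*Locations.* For each $s\in E$ and $u\in G^h$, put $v_l=u_l+g_l$ for $1\le l\le h$, and include
$$x=(u_h,\dots,u_1,g_0),\qquad y=(v_1,\dots,v_h,g_{h+1}).$$
These locations are distinct. Thus $K=(2N)^{r-1}$ and $M=|E|(2N)^{r-2}$, which gives the stated stretch.

Window $j$ reads the first $h+1-j$ symbols of $x$ and the first $j$ symbols of $y$. Define $t_0=0$ and
$$t_j=(g_1,\dots,g_{j-1},0,\dots,0)\in G^h,\qquad1\le j\le h+1.$$
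Window $j$ determines $(g_j,u+t_j)$. This is immediate for $j=0$ and $j=h+1$. Otherwise the window reads $u_j,\dots,u_h$ and $v_1,\dots,v_j$, and
$$g_j=u_j+v_j,\qquad u+t_j=(v_1,\dots,v_{j-1},u_j,\dots,u_h).$$

*Labels.* For each character $\chi:G^h\to\{\pm1\}$, draw independent secrets $\xi_{\chi,j}$ and noise $e_\chi$ as in (2). Define over $\mathbb Z_q$
$$F_j=\tau_j(s)\sum_\chi\chi(u+t_j)\,\xi_{\chi,j}(s_j),\qquad Y(s,u)=\sum_{j=0}^{r-1}F_j+\sum_\chi\chi(u)e_\chi(s).$$
Each $F_j$ depends only on window $j$. Let $\sigma$ be the sign of $\sin(2\pi Y/q)$, decided by a fair coin when $Y=0$. Since $\Omega$ determines $(E,\tau)$, (G1) holds.

The noise in $Y$ has magnitude at most $(2N)^{r-2}qN^{1-r}=o(q)$. Take $f_j=\exp(2\pi\mathrm iF_j/q)$, with $f_0$ multiplied by $-\mathrm i$. Then
$$\operatorname{Re}\Bigl(\sigma\prod_jf_j\Bigr)\ge|\sin(2\pi Y/q)|-o(1).$$
Given $\Omega$, each value $Y(s,u)$ is uniform. So $\mathbb E|\sin(2\pi Y/q)|\ge\mathbb E\sin^2(2\pi Y/q)=1/2$, and (5) holds for large $N$.

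*Pseudorandomness.* Since $\chi(u+t_j)=\chi(u)\chi(t_j)$,
$$Y(s,u)=\sum_\chi\chi(u)B_\chi(s),\qquad B_\chi(s)=\sum_j\tau_j^\chi(s)\,\xi_{\chi,j}(s_j)+e_\chi(s),$$
where $\tau_j^\chi(s)=\tau_j(s)\chi(t_j)$.

For fixed $s$, the vector $t_j$ involves only signs of index less than $j$. Hence $\tau\mapsto\tau^\chi$ is a bijection, which can be inverted in order of increasing $j$. It follows that $(E,\tau^\chi,B_\chi)$ has exactly the distribution in (2).

A circuit can treat a challenge as $(E,\tau^\chi,B_\chi)$, recover $\tau$, and sample the vectors of all other characters. So the polynomially many $B_\chi$ may be replaced by uniform vectors one at a time, with negligible total advantage. The Hadamard matrix $(\chi(u))$ is invertible modulo the odd number $q$. After the replacements the values $Y(s,u)$ are therefore independent and uniform, and so are the labels. This proves (G2). ■

## VI. Extension to Stripes and Other Shapes

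*Proposition 6.1:* Theorems 3.2 and 3.3 also hold for unions of $k$ stripes of arbitrary direction, of $k$ triangles, or of $k$ ellipses.

*Proof:* The lower bounds use only the fact that one shape cuts each cell out of a finite set of locations. Let $(X,Y)$ be the location (4), and consider the linear form $4^iX+2\cdot4^jY$. The bits not read by the window $(i,j)$ contribute less than $1/3+2/3$. The bits that are read occupy distinct binary positions of the integer part.

The cells are thus the level sets of the integer part, and each is cut out by a stripe. On a finite set, a sufficiently long triangle or ellipse cuts out the same points as a given stripe. ■

Axis-aligned stripes behave differently. The complement of their union is a product set, so Section IV-B applies with the whole plane as one box and $V=O(k/\epsilon)$. For them a nearly linear sample suffices in polynomial time.

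## VII. Conclusion

Under the stated assumptions, the VC-dimension does not determine how much data a feasible change detector or estimator needs, even for rectangles in the plane. Table I collects the exponents.

**TABLE I. Exponent of $k$ in the sample size, for small constant $\epsilon$**

| | Detection | Estimation |
|---|---|---|
| Unlimited time, upper bound | $1$ | $1$ |
| Polynomial time, upper bound | $4/3$ | $3/2$ |
| Lower bound, LPN for all $\mu<3/2$, $\beta<1/2$ | $25/24$ | $5/4$ |
| Lower bound, LWE$(r)$ with $r\to\infty$ | $13/12$ | $3/2$ |

Two questions remain open. We have not determined the exact exponent for detection. We also do not know whether the optimality of $3/2$ follows from sparse LPN alone.

## Appendix

### A. Proof of Proposition 5.2: Estimation

Let $k=rK$, and suppose an efficient $\epsilon$-estimator uses $n=O(k^{1+\gamma'})=o(M)$ points. We build a distinguisher that contradicts (G2).

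Given $(\Omega,\sigma)$, reject unless $|\sum_\omega\sigma(\omega)|\le M^{3/4}$. Uniform labels pass this check with probability $1-o(1)$, and so do generated labels, by (G2). Let $P_1$ and $P_2$ be uniform on the locations labeled $+1$ and $-1$, respectively. Then
$$\sum_\omega\bigl|\Delta(\omega)-2\sigma(\omega)/M\bigr|\le2M^{-1/4}. \tag{7}$$
Run the estimator on samples from $P_1,P_2$, and accept if $|\Delta(\hat A)|\ge\epsilon$. This takes polynomial time.

*Generated labels.* The quantity averaged in (5) is at most one, so it is at least $1/6$ with probability at least $1/5$. In that case (7) and Proposition 5.1 give
$$d_k\ge4^{-r}(1/3-o(1))\ge2\epsilon.$$
The acceptance probability is therefore at least $2/15-o(1)$.

*Uniform labels.* Condition on $\Omega$, on $\sum_\omega\sigma(\omega)$, on the samples, and on the coins of the estimator. This fixes $\hat A$. The labels of the unsampled locations are uniformly arranged subject to their sum, which has magnitude at most $M^{3/4}+2n$.

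Hence $\sum_{\omega\in\hat A\cap\Omega}\sigma(\omega)$ has conditional mean of magnitude at most $M^{3/4}+4n=o(M)$, and conditional variance at most $M$. By Chebyshev's inequality and (7), the acceptance probability is $o(1)$. This contradicts (G2). ■

### B. Proof of Proposition 5.2: Detection

A detector can notice repeated locations, so the preceding instance is not enough. We enlarge the support and then hide the repetitions that remain.

*Step 1: A larger labeled set.* Put
$$D=\lceil M/K\rceil,\qquad\lambda=L+\lceil\log_2L\rceil,\qquad W=4^\lambda .$$
Split the points of $\Omega$ having a given $y$ into *groups* of at most $D$ points, using as few groups as possible. There are at most $M/D+K\le2K$ groups. Let $\iota(\omega)\in\{0,1\}^L$ number the group of $\omega$ among those with the same $y$.

For $\omega=(x,y)\in\Omega$ and $c,z\in\{0,1\}^{2\lambda}$, form by concatenation the location
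$$(c\,x,\ \ y\,\iota(\omega)\,z).$$
These make up a set $\Omega^*$ of size $U=MW^2$. Let $c',z'$ denote the first halves of $c,z$.

Given $\Omega$, take independent generated labelings $\sigma_c$, one for each $c$. Take also independent uniformly random sign functions $\phi,\psi$, and define
$$\sigma^*(c,\omega,z)=\sigma_c(\omega)\;\phi(y,\iota(\omega),z)\;\psi(c',y,\iota(\omega),z'). \tag{8}$$
By (G1), (G2) and $W$ hybrid steps, the family $(\sigma_c)$ is indistinguishable from a uniform family, jointly with $\Omega$.

For each $l$, the functions $f_l$ of the different copies combine into one function of the window $(2\lambda+i_l,j_l)$, which has at most $KW$ cells. The functions $\phi$ and $\psi$ belong to the windows $(0,2L+2\lambda)$ and $(\lambda,2L+\lambda)$. Each of these has at most $2KW$ cells meeting $\Omega^*$. Set
$$k=(r+4)KW=\Theta(K^3L^2),$$
and let $f^*$ be the product of these $r+2$ functions. With probability $1-o(1)$,
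$$\operatorname{Re}\frac1U\sum\sigma^*f^*\ge0.3,\qquad\frac1U\sum\sigma^*=o(1). \tag{9}$$
The first expression is an average of $W$ bounded variables that are independent given $\Omega$, each with mean at least $1/3$. For the second, the randomness of $\phi$ alone gives mean zero and variance at most $WD/U=o(1)$.

*Step 2: Sparse subsets have uniform labels.* Let $p=1/(3W\sqrt D)$. Let $R$ contain each point of $\Omega^*$ independently, with a common probability at most $p$. We claim that if the $\sigma_c$ are uniform, then with probability $1-o(1)$ over $R$, the labels (8) on $R$ are exactly independent and uniform.

In additive notation these labels are linear forms over $\mathbb F_2$ in independent bits. They are independent unless some nonempty $Z\subseteq R$ uses each bit an even number of times. Every bit belongs to one group, so we may take $Z$ within one group.

View the points over a group as the edges of a complete bipartite graph. It has at most $WD$ left vertices $(c,\omega)$ and $W$ right vertices $z$. The bits of $\sigma_c$ and $\phi$ force every degree of $Z$ to be even. The bits of $\psi$ force two distinct edges of $Z$ to have the same $(c',z')$.

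A subgraph with even degrees is an edge-disjoint union of cycles, and there are at most $(W^2D)^j$ cycles of length $2j$. Therefore
$$\sum_{Z\text{ even}}(2p)^{|Z|}\le\exp\Bigl(\sum_{j\ge2}(4p^2W^2D)^j\Bigr)=e^{16/45}<2. \tag{10}$$

Permute the left and right vertices uniformly at random. Two distinct edges differ in an endpoint, so their images have the same $(c',z')$ with probability at most $2^{-\lambda}$. A subgraph $Z$ has at most $2^{|Z|}$ pairs of edges. Averaging over the permutations and using (10), the expected number of offending sets in one group is at most $2\cdot2^{-\lambda}$. Over all groups it is at most $4K2^{-\lambda}\le4/L$. This proves the claim.

*Step 3: Hiding repetitions.* Declare each location of $\Omega^*$ *heavy* independently with probability $p$, and *light* otherwise. A heavy location emits a Poisson$(1)$ number of reports, with independent uniform signs. A light location emits a Poisson$(p)$ number of reports. We compare three rules for the signs at light locations:

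- Experiment 0: all signs are independent and uniform.
- Experiment 1: all signs equal $\sigma^*$.
- Experiment 2: a lone report has sign $\sigma^*$, while two or more reports at one location get independent uniform signs.

Only the reports are observed. Fix $\sigma^*$. At one location, Experiments 1 and 2 agree on all outcomes with at most one report. For a given sequence of $j\ge2$ signs, their probabilities differ by at most $p^j/j!$, and each is at least $pe^{-1}2^{-j}/j!$. Their $\chi^2$-divergence is thus at most
$$\frac ep\sum_{j\ge2}\frac{(4p^2)^j}{j!}=O(p^3).$$
Locations are independent, and $p^3U\le M/(WD)\le K/W=o(1)$. So Experiments 1 and 2 are within $o(1)$ in total variation.

*Step 4: The distinguisher.* Suppose an efficient $\epsilon$-detector uses $n=O(k^{1+\gamma'/6})$ points. Since $D\le2M/K$,
$$pU\ge\tfrac15W\sqrt{MK}\ge\tfrac15WK^{1+\gamma/2},$$
whereas $n=o(WK^{1+\gamma/2})$. Thus $n=o(pU)$.

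Condition on $\sigma^*$ and on the heavy set. In Experiments 0 and 1, the positive and negative reports are then independent Poisson processes. Let $P_1,P_2$ be their normalized intensities. With probability $1-o(1)$, both total intensities are $(1+o(1))pU$, using (9) for Experiment 1. So, apart from an event of probability $o(1)$, there are at least $n$ reports of each sign. Choosing $n$ of each at random gives independent i.i.d. samples from $P_1$ and $P_2$.

In Experiment 0 we have $P_1=P_2$. In Experiment 1, the difference of the intensities is $p\sigma^*$ at light locations and zero at heavy ones. Hence, with probability $1-o(1)$,
$$\sum_{\Omega^*}|\Delta-\sigma^*/U|=o(1).$$
For generated labelings, (9) and Proposition 5.1 then give $d_k\ge4^{-r-2}(0.3-o(1))\ge\epsilon$.

Given $\Omega$ and $(\sigma_c)$, the distinguisher draws $\phi,\psi$, simulates Experiment 2, and runs the detector on $n$ random reports of each sign. It rejects if there are too few reports. All of this takes time polynomial in $K$.

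If the $\sigma_c$ are generated, Step 3 shows that a change is declared with probability at least $2/3-o(1)$.

If the $\sigma_c$ are uniform, apply Step 2 to the set $R$ of light locations with exactly one report. This set is independent of the labels, and contains each location independently with probability at most $p$. Experiment 2 is therefore within $o(1)$ of Experiment 0, and a change is declared with probability at most $1/3+o(1)$.

This contradicts the indistinguishability established in Step 1. ■
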